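# OPTIMAL EXPONENTS IN THE LIPSCHITZ STABILITY OF COERCIVE LINEAR-QUADRATIC PARABOLIC CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear-quadratic parabolic control problems with distributed, boundary and initial controls subject to pointwise bounds. The domain in $\mathbb R^N$, $N\ge2$, is bounded and Lipschitz, the coefficients are bounded and measurable, and the quadratic form is coercive with constant $\delta\in(0,1]$. We perturb the inhomogeneities, the linear part of the objective, and the bounds. For $1\le r\le\infty$, the optimal control, state and adjoint state are shown to be Lipschitz stable in $L^r$ with a constant $O(\delta^{-1-\kappa|1-2/r|})$. Here $\kappa=N+1$ if all three controls act, and $\kappa$ is determined for every other choice of controls. The bound has an additional logarithmic factor if $N=2$ and there is no boundary control. On every domain, none of the exponents can be lowered within this class of problems. For distributed control, the exponent is already attained by the heat equation with terminal observation, constant bounds and a vanishing Tikhonov parameter.

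**Key words.** Parabolic equation, control constraints, Lipschitz stability, supremum norm, coercivity constant, Tikhonov parameter, heat kernel

**AMS subject classifications.** 49K40, 49K20, 49N10, 35K08

## 1. Introduction

Linear-quadratic control problems are the subproblems of Lagrange-Newton methods and the linearizations used in sensitivity analysis. Their Lipschitz constant in $L^\infty$ enters the radius of convergence in the first case and the admissible size of perturbations in the second. The coercivity constant $\delta$ of the objective is often a small regularization parameter, so one needs to know how the Lipschitz constant depends on it. In $L^2$ the answer is the elementary bound $c/\delta$.

Tröltzsch [19, Theorem 5.2] proved $L^\infty$-stability for parabolic problems with distributed, boundary and initial control. He assumed a smooth boundary and smooth, time-independent diffusion coefficients, and left the constant unspecified. His proof raises the exponent of integrability step by step. Each step divides by $\delta$, and the number of steps grows with the dimension. Malanowski and Tröltzsch [16] extended the result to semilinear equations and showed that coercivity is also necessary, if the data depend strongly enough on the parameter. Further work concerns differentiability (Malanowski [15]), reaction-diffusion systems (Griesse [9]), perturbed initial data (Casas and Tröltzsch [2]), control-affine problems (Domínguez Corella, Jork and Veliov [6]), and mixed constraints (Khanh [13]). For convergence rates under vanishing regularization, see von Daniels [5]. To our knowledge, the order of the $L^\infty$-Lipschitz constant as $\delta\to0$ has not been determined.

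In this paper we find its exponent, in the whole scale $1\le r\le\infty$. Under the coercivity assumption, Theorem 5.2 gives $L^r$-stability with the constant
$$c\,\delta^{-1-\kappa|1-2/r|},$$
where $\kappa$ depends only on the dimension $N\ge 2$ and on which controls act. A logarithmic factor is added if $N=2$ and there is no boundary control. For the full problem of [19], the constant in the supremum norm is $c\,\delta^{-N-2}$. The theorem requires only a bounded Lipschitz domain and bounded measurable coefficients, which may depend on time. It also allows the control bounds to be perturbed.

The harder part is to show that the exponents are optimal. Theorem 6.2 does this for every domain, every choice of controls and every $r$, using uniformly bounded coefficients that depend on $\delta$. Theorem 7.1 shows that such coefficients are not needed for distributed control. It concerns the heat equation with terminal observation in the whole domain, Tikhonov parameter $\lambda$, and the constraint $|v|\le1$. If the term of the objective that is linear in the control is perturbed, then the best global Lipschitz constant in $L^\infty$ is $\lambda^{-(N+6)/4+o(1)}$. Without the constraint it is $O(\lambda^{-1}\log(1/\lambda))$. Thus the dependence of the exponent on the dimension is caused by the control bounds.

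For linear operators, the transfer of stability from $L^2$ to $L^r$ is studied in harmonic analysis, see Shin and Sun [18]. Quantitative versions go under the name of norm-controlled inversion, see Gröchenig and Klotz [10] and Fang, Shin and Sun [7]. We do not use these results. From [19] we take the setting, the Legendre-Clebsch condition and the projection formula. The linear equations of section 4 are of the type known from semismooth Newton methods [12]. Section 6 uses the classical ground state representation, cf. Frank and Seiringer [8].

## 2. The optimal control problem

Let $\Omega\subset\mathbb R^N$, $N\ge2$, have the boundary $\Gamma$, and put $Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$. The *equation of state* is
$$
\begin{aligned}
y_t-\operatorname{div}(A\nabla y)+d_y\,y&=e_Q+d_v\,v&&\text{in }Q,\\
\partial_\nu y+b_y\,y&=e_\Sigma+b_u\,u&&\text{on }\Sigma,\\
y(0)&=e_\Omega+d_w\,w&&\text{in }\Omega,
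\end{aligned}\tag{2.1}
$$
where $\partial_\nu y=\langle\nu,A\nabla y\rangle$. The matrix $\mathcal A$ of [19] is $-A$.

Let $X$ be the disjoint union of $Q$, $\Sigma$ and $\Omega$ with their natural measures. A triplet of functions on these sets is regarded as one function on $X$. We write $\|\cdot\|_r$ for $L^r$-norms, $(\cdot,\cdot)$ for the inner product of $L^2$, and $|E|$ and $\chi_E$ for the measure and the characteristic function of a set. Put
$$z=(v,u,w),\qquad \mathbf y=(y,y|_\Sigma,y(T)),\qquad e=(e_Q,e_\Sigma,e_\Omega).$$
We collect the coefficients of [19] in the functions
$$B=(d_v,b_u,d_w),\quad R=(F_{yy},G_{yy},q_T),\quad C=(F_{yv},G_{yu},0),\quad D=(F_{vv},G_{uu},E_{ww}),$$
which act by multiplication. Notice that $C$ vanishes on the component $\Omega$. The quadratic form is
$$\mathbf Q(y,z)=(R\mathbf y,\mathbf y)+2(C\mathbf y,z)+(Dz,z).$$

**(A1)** $\Omega$ is a bounded Lipschitz domain. The entries of $A=A(x,t)$ and the functions $d_y,b_y,B,R,C,D$ are measurable and bounded in absolute value by $M\ge1$. There is $m_0>0$ with $\langle\xi,A\xi\rangle\ge m_0|\xi|^2$ a.e. in $Q$ for all $\xi\in\mathbb R^N$.

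Unless stated otherwise, $c$ denotes positive constants depending only on $\Omega,T,m_0,M$.

Fix a measurable set $I\subset X$ with $|X\setminus I|>0$. On $I$ the controls are prescribed. The set $P$ of *perturbations* consists of all
$$\eta=(e,g_y,g_z,z_a,z_b)\in L^2(X)^5\quad\text{with } z_a\le z_b\text{ on }X,\quad z_a=z_b\text{ on }I.$$
By $\|\eta\|_r$ we mean the sum of the norms of the five components. For $\eta\in P$ the problem is

**(QP$_\eta$)** *minimize*
$$J_\eta(y,z)=\tfrac12\mathbf Q(y,z)+(g_y,\mathbf y)+(g_z,z)$$
*subject to (2.1) and to $z_a\le z\le z_b$ a.e. on $X$.*

Throughout, we impose (A1) and the *assumption of coercivity*

**(AC)** There is $\delta\in(0,1]$ such that $\mathbf Q(y,z)\ge\delta\|z\|_2^2$ whenever $z\in L^2(X)$ vanishes on $I$ and $y$ solves (2.1) with $e=0$.

In [19] the right-hand side also contains $\delta\|y\|^2_{W(0,T)}$. By Theorem 3.1 below, this changes $\delta$ only by a constant factor.

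We call $v$ *present* if $|Q\setminus I|>0$, and likewise for $u$ and $w$. Two exponents are attached to each case:

| controls present | $\alpha$ | $\kappa$ |
|---|---|---|
| $v$ only | $2$ | $(N+2)/4$ |
| $w$ only | $1$ | $N/2$ |
| $u$ only, or $v$ and $u$ | $1$ | $(N+1)/2$ |
| $v$ and $w$ | $1$ | $(N+2)/2$ |
| $u$ and $w$, or all three | $1/2$ | $N+1$ |

The length $\delta^{1/\alpha}$ will be the critical scale in both the upper and the lower estimates.

## 3. Weak solutions of the state equation

Consider the system
$$y_t-\operatorname{div}(A\nabla y)+d_y\,y=v,\qquad \partial_\nu y+b_y\,y=u,\qquad y(0)=w.\tag{3.1}$$
Let $W(0,T)$ be the space of all $y\in L^2(0,T;H^1(\Omega))$ with $y_t\in L^2(0,T;H^1(\Omega)')$. A *weak solution* is a function $y\in W(0,T)$ with $y(0)=w$ and
$$\langle y_t,\varphi\rangle+\int_\Omega(\langle A\nabla y,\nabla\varphi\rangle+d_yy\varphi)\,dx+\int_\Gamma b_yy\varphi\,dS=\int_\Omega v\varphi\,dx+\int_\Gamma u\varphi\,dS$$
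for all $\varphi\in H^1(\Omega)$ and almost all $t$. The first result is classical, see Lions [14, Chapter III].

**THEOREM 3.1.** *For each $z=(v,u,w)\in L^2(X)$ there is exactly one weak solution of (3.1), and $\|y\|_{W(0,T)}\le c\|z\|_2$.*

Hence $\Lambda z=(y,y|_\Sigma,y(T))$ defines a bounded operator in $L^2(X)$. Integration by parts shows that $\Lambda^*(f_Q,f_\Sigma,f_T)=(p,p|_\Sigma,p(0))$, where
$$-p_t-\operatorname{div}(A^\top\nabla p)+d_yp=f_Q,\qquad \langle\nu,A^\top\nabla p\rangle+b_yp=f_\Sigma,\qquad p(T)=f_T .$$
After reversing time, this is again a system of the form (3.1).

For $0<\rho\le1$ define $\omega(\rho)=\rho^{1-N/2}$ if $N\ge3$, and $\omega(\rho)=1+\log(1/\rho)$ if $N=2$. In both cases $1\le\omega(\rho)\le c\rho^{(1-N)/2}$. The following estimates replace the bootstrapping argument.

**THEOREM 3.2.** *(i) For $1\le r\le\infty$ and $z\in L^2(X)\cap L^r(X)$ we have $\|\Lambda z\|_r+\|\Lambda^*z\|_r\le c\|z\|_r$.*

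*(ii) For bounded $v,u,w$ and $0<\rho\le1$,*
$$\|\Lambda(v,0,0)\|_\infty+\|\Lambda^*(v,0,0)\|_\infty\le c\,(\rho^2\|v\|_\infty+\omega(\rho)\|v\|_2),\tag{3.2}$$
$$\|\Lambda(0,u,0)\|_\infty+\|\Lambda^*(0,u,0)\|_\infty\le c\,(\rho\|u\|_\infty+\rho^{(1-N)/2}\|u\|_2),\tag{3.3}$$
$$\|\Lambda^*R\Lambda(0,0,w)\|_\infty\le c\,(\rho\|w\|_\infty+\omega(\rho)\|w\|_2).\tag{3.4}$$

The proof is postponed to section 8.

## 4. Optimality conditions and $L^2$-stability

The state and the *adjoint state* $\mathbf p=(p,p|_\Sigma,p(0))$ belonging to a control $z$ are
$$\mathbf y=\Lambda(Bz+e),\qquad \mathbf p=\Lambda^*(R\mathbf y+Cz+g_y).\tag{4.1}$$
Eliminating the state gives $J_\eta=\frac12(Hz,z)+(f_\eta,z)+\text{const}$, where
$$H=D+K,\qquad K=C\Lambda B+B\Lambda^*C+B\Lambda^*R\Lambda B,$$
$$f_\eta=g_z+C\Lambda e+B\Lambda^*(R\Lambda e+g_y).$$
The operator $K$ is self-adjoint. Assumption (AC) says that $(Hz,z)\ge\delta\|z\|_2^2$ if $z=0$ on $I$. By Theorem 3.2(i),
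$$\|Kz\|_r\le c\|z\|_r,\qquad\|f_{\eta_1}-f_{\eta_2}\|_r\le c\|\eta_1-\eta_2\|_r\qquad(1\le r\le\infty).\tag{4.2}$$

**LEMMA 4.1.** *For each $\eta\in P$, problem (QP$_\eta$) has a unique optimal control $z$. A feasible $z$ is optimal if and only if*
$$(Hz+f_\eta,z'-z)\ge0\quad\text{for all feasible }z'.\tag{4.3}$$

*Proof:* The feasible controls form a nonempty, closed and convex subset of $L^2(X)$. Differences of feasible controls vanish on $I$, so the reduced objective is strongly convex on this set. □

**LEMMA 4.2.** *For bounded $z=(v,u,w)$ and $0<\rho\le1$ put*
$$Z=\rho^2\|v\|_\infty+\rho\|u\|_\infty+\rho\|w\|_\infty,\qquad Y=\omega(\rho)(\|v\|_2+\|w\|_2)+\rho^{(1-N)/2}\|u\|_2 .$$
*Then*
$$|Kz|\le c\,(Z+Y)\ \text{ on }\Omega,\qquad |Kz|\le c\,(Z+Y+\|w\|_\infty)\ \text{ on }Q\cup\Sigma.$$

*Proof:* Write
$$Kz=B\Lambda^*Cz+(C+B\Lambda^*R)\Lambda B(v,u,0)+B\Lambda^*R\Lambda B(0,0,w)+C\Lambda B(0,0,w).$$
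The third component of $Cz$ is zero. Hence Theorem 3.2 bounds the first three terms by $c(Z+Y)$. The last term is bounded by $c\|w\|_\infty$ and vanishes on $\Omega$. □

Next we verify that the Legendre-Clebsch condition of [19, Lemma 5.1] remains true under (A1).

**LEMMA 4.3.** *We have $D\ge\delta$ a.e. on $X\setminus I$.*

*Proof:* Otherwise $D\le\delta-\varepsilon$ for some $\varepsilon>0$ on a set of positive measure contained in $Q\setminus I$, in $\Sigma\setminus I$, or in $\Omega\setminus I$. For subsets $E$ of this set, Lemma 4.2 gives $|K\chi_E|\le c(\rho+\rho^{(1-N)/2}|E|^{1/2})$ on $E$. Choose first $\rho$ and then $|E|>0$ so small that this is less than $\varepsilon$. Then $(H\chi_E,\chi_E)<\delta|E|$, which contradicts (AC). □

Let $\Theta$ be the set of measurable functions $\theta:X\to[0,1]$ vanishing on $I$. We set $\theta/D=0$ on $I$.

**LEMMA 4.4.** *For $\theta\in\Theta$ and $f\in L^2(X)$, the equation*
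$$z=-\frac\theta D\,(Kz+f)\tag{4.4}$$
*has a unique solution $z=\Pi_\theta f\in L^2(X)$. The operator $\Pi_\theta$ is linear and self-adjoint, and $\|\Pi_\theta f\|_2\le\delta^{-1}\|f\|_2$.*

*Proof:* Put $a=(\theta/D)^{1/2}$. By (AC) and Lemma 4.3,
$$((1+aKa)h,h)=\int_X(1-\theta)h^2+(Hah,ah)\ge\frac\delta M\|h\|_2^2 .$$
A function $z$ solves (4.4) if and only if $z=ah$ with $(1+aKa)h=-af$. Thus $\Pi_\theta=-a(1+aKa)^{-1}a$.

Where $\theta>0$ we have $z(Kz+f)=-Dz^2/\theta\le-Dz^2$. Elsewhere $z=0$. Integration yields $\delta\|z\|_2^2\le(Hz,z)\le-(f,z)$. □

**THEOREM 4.5.** *Let $z_i$ be the optimal controls for $\eta_i\in P$, $i=1,2$. There are $\theta\in\Theta$ and a function $\beta$ with $|\beta|\le|z_{a,1}-z_{a,2}|+|z_{b,1}-z_{b,2}|$ such that*
$$z_1-z_2=\beta+\Pi_\theta(f_{\eta_1}-f_{\eta_2}+K\beta).\tag{4.5}$$
*In particular, $\|z_1-z_2\|_2\le c\,\delta^{-1}\|\eta_1-\eta_2\|_2$.*

*Proof:* On $X\setminus I$, condition (4.3) means that $z_i=\mathcal P_i(q_i)$. Here $q_i=-(Kz_i+f_{\eta_i})/D$, and $\mathcal P_i$ is the pointwise projection onto $[z_{a,i},z_{b,i}]$. Put $\beta=\mathcal P_1(q_2)-\mathcal P_2(q_2)$ on $X\setminus I$ and $\beta=z_1-z_2$ on $I$. This function satisfies the stated bound.

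The map $\mathcal P_1$ is nondecreasing with Lipschitz constant 1. Therefore, on $X\setminus I$,
$$z_1-z_2-\beta=\mathcal P_1(q_1)-\mathcal P_1(q_2)=\theta\,(q_1-q_2)$$
with some $\theta\in\Theta$. Hence $z_1-z_2-\beta$ solves (4.4) with $f=f_{\eta_1}-f_{\eta_2}+K\beta$. The last assertion follows from (4.2) and Lemma 4.4. □

## 5. $L^\infty$- and $L^r$-stability

The function $\theta$ depends on the two perturbations, so we need estimates that are uniform over $\Theta$. Put $L_\delta=1+\log(1/\delta)$ if $N=2$ and $u$ is not present, and $L_\delta=1$ in all other cases.

**LEMMA 5.1.** *For $\theta\in\Theta$ and $f\in L^\infty(X)$,*
$$\|\Pi_\theta f\|_\infty\le c\,\delta^{-1-\kappa}L_\delta\,\|f\|_\infty .\tag{5.1}$$

*Proof:* Let $\|f\|_\infty=1$ and $z=(v,u,w)=\Pi_\theta f$.

a) Assume first that $z$ is bounded. Components that are not present vanish. Put $\omega^*(\rho)=\rho^{(1-N)/2}$ if $u$ is present, and $\omega^*=\omega$ otherwise. Lemma 4.4 gives $\|z\|_2\le c/\delta$. In the notation of Lemma 4.2, it follows that $1+Y\le c\,\omega^*(\rho)/\delta$.

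By (4.4) and Lemma 4.3 we have $\delta|z|\le|Kz|+1$. We apply Lemma 4.2 first on $\Omega$ and then on $Q\cup\Sigma$, and obtain
$$\|w\|_\infty\le c\,\delta^{-1}\Big(Z+\frac{\omega^*(\rho)}\delta\Big),\qquad\|z\|_\infty\le c\,\delta^{-k}\Big(Z+\frac{\omega^*(\rho)}\delta\Big).\tag{5.2}$$
Here $k=2$ if $w$ is present together with another control, and $k=1$ otherwise.

Choose $\rho=\rho_0\delta^{1/\alpha}$ with $\rho_0\in(0,1]$. Each row of the table in section 2 satisfies

- $\rho^2\delta^{-k}\le\rho_0$ if $v$ is present,
- $\rho\,\delta^{-k}\le\rho_0$ if $u$ is present,
- $\rho\,\delta^{-1}\le\rho_0$ if $w$ is present.

Inserting (5.2) into the definition of $Z$ therefore gives $Z\le c\rho_0(Z+\omega^*(\rho)/\delta)$. Fix $\rho_0$ with $c\rho_0\le1/2$. Then $Z\le\omega^*(\rho)/\delta$, and
$$\|z\|_\infty\le c\,\delta^{-1-k}\,\omega^*(\rho_0\delta^{1/\alpha}).$$
This is (5.1), because $\kappa=k+(N-1)/(2\alpha)$ if $u$ is present, and $\kappa=k+(N-2)/(2\alpha)$ otherwise.

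b) It remains to show that $z$ is bounded. With $a=(\theta/D)^{1/2}$, let $h_n$ minimize the strongly convex functional $\frac12((1+aKa)h,h)+(af,h)$ subject to $|h|\le n$. Put $z_n=ah_n$. Then
$$h_n=\mathcal P_{[-n,n]}\big(-a(Kz_n+f)\big).$$
This projection multiplies its argument by a factor in $[0,1]$. Hence $z_n=\Pi_{\theta_n}f$ for some $\theta_n\in\Theta$. Since $z_n$ is bounded, part a) and (4.2) bound $a(Kz_n+f)$ independently of $n$. For large $n$ the projection has no effect, and then $z_n=z$. □

We can now prove the main stability result.

**THEOREM 5.2.** *Assume (A1) and (AC), and let $\kappa$ be taken from the table in section 2. Let $1\le r\le\infty$, and let $\eta_1,\eta_2\in P$ satisfy $\|\eta_1-\eta_2\|_r<\infty$. Then the optimal controls, states and adjoint states satisfy*
$$\|z_1-z_2\|_r+\|\mathbf y_1-\mathbf y_2\|_r+\|\mathbf p_1-\mathbf p_2\|_r\le\frac c\delta\,\Big(\frac{L_\delta}{\delta^{\kappa}}\Big)^{|1-2/r|}\,\|\eta_1-\eta_2\|_r,\tag{5.3}$$
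*where $c$ depends only on $\Omega$, $T$, $m_0$ and $M$.*

*Proof:* Since $\Pi_\theta$ is self-adjoint, (5.1) implies the same estimate in the $L^1$-norm. We apply the Riesz-Thorin theorem between each of these two bounds and the $L^2$-bound of Lemma 4.4. This gives
$$\|\Pi_\theta f\|_r\le c\,\delta^{-1}(\delta^{-\kappa}L_\delta)^{|1-2/r|}\|f\|_r\qquad\text{for all }\theta\in\Theta.$$
The estimate for $z_1-z_2$ follows from (4.5) and (4.2). The other two follow from (4.1) and Theorem 3.2(i). □

*Remark:* For $r=\infty$ and fixed bounds, (5.3) contains Theorem 5.2 of [19]. The constant $l_\infty$ of that theorem can always be taken as $c\,\delta^{-N-2}$. Without initial control it can be taken as $c\,\delta^{-(N+3)/2}$.

As an example, let $0<\lambda\le1$ and $g\in L^\infty(Q)$, and consider

**(P$_\lambda$)** *minimize*
$$\frac12\int_\Omega y(T)^2\,dx+\frac\lambda2\int_Qv^2\,dxdt+\int_Qg\,v\,dxdt$$
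*subject to*
$$y_t-\Delta y=v\ \text{ in }Q,\qquad\partial_\nu y=0\ \text{ on }\Sigma,\qquad y(0)=0,\qquad|v|\le1 .$$

Here (AC) holds with $\delta=\lambda$, and only $v$ is present. Hence $g\mapsto v$ is Lipschitz in $L^\infty(Q)$ with the constant $c\,\lambda^{-(N+6)/4}L_\lambda$. In section 7 we show that this exponent is exact.

## 6. Optimality of the exponents

In this section and the next we take $e=0$ and $g_y=0$. The bounds are $-z_a=z_b=\chi_{X\setminus I}$. Let $l_r$ be the smallest constant such that
$$\|z_1-z_2\|_r\le l_r\|g_{z,1}-g_{z,2}\|_r\quad\text{for all bounded }g_{z,1},\,g_{z,2}.$$
Conjugate exponents are denoted by a prime, and $s=\max\{r,r'\}$. Thus
$$\frac1{s'}-\frac12=\frac12-\frac1s=\frac12\Big|1-\frac2r\Big|.$$
For measurable $E\subset X\setminus I$, let $H_E$ be the operator $\chi_EH\chi_E$ in $L^2(E)$. It is invertible by (AC). The next lemma rests on the fact that every such $E$ occurs as an inactive set.

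**LEMMA 6.1.** *For $f,g\in L^\infty(E)$ we have $|(H_E^{-1}f,g)|\le l_r\|f\|_s\|g\|_{s'}$.*

*Proof:* Extend all functions by zero. By Lemma 5.1, $z=H_E^{-1}f=-\Pi_{\chi_E}f$ is bounded. Put $\bar z=\chi_{X\setminus(I\cup E)}$ and $g_z=-H\bar z-\bar z-tf$.

For small $t\ge0$ the control $\bar z+tz$ is feasible. The gradient of the reduced objective at this control is $-\bar z+t(Hz-f)$. It vanishes on $E$. For small $t$ it is negative on $X\setminus(I\cup E)$, where the control equals its upper bound. By (4.3), $\bar z+tz$ is optimal.

Comparing $t>0$ with $t=0$ gives $\|H_E^{-1}f\|_r\le l_r\|f\|_r$. The assertion follows from Hölder's inequality and, if $r<2$, the symmetry of $H_E^{-1}$. □

We need the following facts about the Neumann heat kernel $\Phi_\Omega$ of a bounded Lipschitz domain, see Gyrya and Saloff-Coste [11, Theorem 3.10]. It is symmetric and continuous on $(0,T]\times\bar\Omega\times\bar\Omega$, and
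$$c^{-1}t^{-N/2}e^{-c|x-x'|^2/t}\le\Phi_\Omega(t,x,x')\le c\,t^{-N/2}e^{-|x-x'|^2/(ct)}.\tag{6.1}$$
Identify the component $\Omega$ of $X$ with $\Omega\times\{0\}$. If $A$ is the identity and $d_y=b_y=0$, the solution of (3.1) is given in $Q$ and on $\Sigma$ by the usual formula
$$y(x,t)=\int_{X\cap\{t'<t\}}\Phi_\Omega(t-t',x,x')\,z(x',t').\tag{6.2}$$

**THEOREM 6.2.** *Fix a bounded Lipschitz domain $\Omega$, a time $T$, and a nonempty subset of the controls $v,u,w$. There are constants $M,c,\delta_0>0$, depending only on $\Omega$ and $T$, with the following property. For every $\delta\in(0,\delta_0]$ there is a problem for the heat equation which satisfies (A1) with this $M$ and (AC) with this $\delta$, in which exactly the chosen controls are present, and for which*
$$l_r\ge c^{-1}\,\delta^{-1-\kappa|1-2/r|}\qquad\text{for all }1\le r\le\infty .$$

*Proof:* Let $A$ be the identity and $d_y=b_y=0$. Let $I$ be the union of the components of $X$ whose controls were not chosen. We construct cells $E_0,\dots,E_n$ of decreasing size. The integer $n\ge1$ is fixed at the end, and all constants are independent of $n$ and $\delta$.

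a) *The cells.* To the five rows of the table we assign, in their order, the pairs
$$(\sigma,\sigma')=(1,1),\quad(0,0),\quad(\tfrac12,\tfrac12),\quad(1,0),\quad(\tfrac12,0).$$
Then $\kappa=(N+2\sigma)/(2\alpha)$. Except in the second row, we also have $\alpha=\sigma+\sigma'$. Let $\sigma_j=\sigma$ if $n-j$ is even, and $\sigma_j=\sigma'$ otherwise.

Fix $x_0\in\Gamma$ and a small $\ell_0>0$. Put $\ell_j=2^{-j}\ell_0$ and
$$E_j=\begin{cases}\{(x,t)\in Q:\ |x-x_0|<\ell_j,\ \ell_j^2/2<t<\ell_j^2\}&\text{if }\sigma_j=1,\\ \{(x,t)\in\Sigma:\ |x-x_0|<\ell_j,\ \ell_j^2/2<t<\ell_j^2\}&\text{if }\sigma_j=1/2,\\ \{x\in\Omega:\ 3\ell_j/4<|x-x_0|<\ell_j\}\times\{0\}&\text{if }\sigma_j=0.\end{cases}$$
These are disjoint subsets of $X\setminus I$. Since $\Omega$ is Lipschitz, $|E_j|$ is comparable to $\ell_j^{N+2\sigma_j}$. Let $E$ be the union of the cells.

b) *The operator $K$.* Take $B=\chi_E$. In the second row take $C=0$ and $R=(0,-1,0)$. In the other rows take $R=0$ and $C=-\chi_E$ on $Q\cup\Sigma$. By (6.2), $-K$ is an integral operator with a symmetric kernel $k\ge0$ supported in $E\times E$. We claim that
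$$k\le c\,\ell_i^{-N}\quad\text{on }E_i\times E_j,\quad i<j,\tag{6.3}$$
$$k\ge c^{-1}\ell_j^{\alpha}\,(|E_j||E_{j+1}|)^{-1/2}\quad\text{on }E_j\times E_{j+1}.\tag{6.4}$$

Outside the second row, $k=\Phi_\Omega(|t-t'|,x,x')$ for $t\ne t'$, and $k=0$ for $t=t'=0$. Points of $E_i$ and $E_j$ with $i<j$ satisfy $|t-t'|\ge\ell_i^2/4$ or $|x-x'|\ge\ell_i/4$. Hence (6.1) gives (6.3). Points of $E_j$ and $E_{j+1}$ satisfy $\ell_j^2/8\le|t-t'|\le\ell_j^2$ and $|x-x'|\le2\ell_j$. Hence $k\ge c^{-1}\ell_j^{-N}$ there, which is (6.4) because $\alpha=\sigma_j+\sigma_{j+1}$.

In the second row,
$$k(x,x')=\int_0^T\!\!\int_\Gamma\Phi_\Omega(t,\xi,x)\,\Phi_\Omega(t,\xi,x')\,dS(\xi)\,dt .$$
If $|x-x'|\ge\ell_i/4$, then at each $(\xi,t)$ one of the two factors is at most $c\ell_i^{-N}$. The integral of either factor over $\Sigma$ is at most $c$. This gives (6.3). For consecutive cells, integration over $|\xi-x_0|<\ell_j$, $\ell_j^2/2<t<\ell_j^2$ gives $k\ge c^{-1}\ell_j^{1-N}$. This is (6.4) with $\alpha=1$.

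c) *The function $D$.* Put
$$\varphi_j=|E_j|^{-1/2}\chi_{E_j},\qquad a_j=2^{-\min\{j,n-j\}/8},\qquad\varphi=\sum_{j=0}^na_j\varphi_j .$$
Then $\|\varphi\|_2^2\le c_1$ and $a_i/a_j\le2^{|i-j|/8}$. We estimate $-K\varphi$ on $E_j$, using (4.2) for the term $i=j$ and (6.3) for the others. Since $|E_i|\le c\ell_i^N$,
$$0\le\frac{-K\varphi}{\varphi}\le c+c\sum_{i\ne j}\frac{a_i}{a_j}\,\frac{(\ell_i\ell_j)^{N/2}}{\max\{\ell_i,\ell_j\}^N}\le c+c\sum_{i\ne j}2^{(1/8-N/2)|i-j|}\le c .$$
Define $D=\delta-K\varphi/\varphi$ on $E$ and $D=1$ elsewhere. Then $D$ is bounded independently of $n$ and $\delta$, and $H\varphi=\delta\varphi$.

Write $z\in L^2(E)$ as $z=\varphi h$. The symmetry of $k$ yields the ground state representation
$$(Hz,z)=\delta\|z\|_2^2+\frac12\iint_{E\times E}k(\zeta,\zeta')\varphi(\zeta)\varphi(\zeta')\,(h(\zeta)-h(\zeta'))^2 .\tag{6.5}$$
Since $H$ is the identity outside $E$, (AC) holds.

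d) *The estimate.* The mean value of $h$ on $E_j$ is $h_j=(z,\varphi_j)/a_j$. By (6.4), (6.5) and Jensen's inequality,
$$\sum_{j<n}\ell_j^\alpha a_ja_{j+1}(h_j-h_{j+1})^2\le c\,(Hz,z).$$
We have $\ell_j^\alpha a_ja_{j+1}\ge\ell_n^\alpha\,2^{(\alpha-1/4)(n-j)}$, where $\alpha\ge1/2$. Moreover $a_0=a_n=1$. The Cauchy-Schwarz inequality therefore gives
$$(z,\varphi_0-\varphi_n)^2=(h_0-h_n)^2\le c_2\,\ell_n^{-\alpha}(Hz,z).\tag{6.6}$$

Now take $z=H_E^{-1}\varphi_0$ and put $\mathcal E=(Hz,z)=(z,\varphi_0)$. From
$$1=(\varphi_0,\varphi)=(z,H\varphi)=\delta(z,\varphi)\le(c_1\delta\,\mathcal E)^{1/2}$$
we get $\mathcal E\ge1/(c_1\delta)$. Let $n$ be the largest integer with $\ell_n^\alpha\ge4c_1c_2\delta$. For small $\delta$ we have $n\ge1$ and $\ell_n\le c\,\delta^{1/\alpha}$. By (6.6),
$$(z,\varphi_n)\ge\mathcal E-\Big(\frac{\mathcal E}{4c_1\delta}\Big)^{1/2}\ge\frac{\mathcal E}2\ge\frac1{2c_1\delta}.$$
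Finally, $\|\varphi_0\|_s\le c$ and $\|\varphi_n\|_{s'}=|E_n|^{|1-2/r|/2}\le c\,\delta^{\kappa|1-2/r|}$. Lemma 6.1 completes the proof. □

*Remark:* Theorems 5.2 and 6.2 agree up to a constant factor whenever $N\ge3$ or $u$ is present. In the remaining cases the power of $\delta$ is optimal, but we do not decide whether a logarithm is needed. Since $\Omega$ may be smooth, the lower bounds also hold within the class of problems of [19].

## 7. The heat equation with terminal observation

In problem (P$_\lambda$) no coefficient can be adjusted. The only freedom lies in the choice of the inactive set, and this turns out to be enough.

**THEOREM 7.1.** *Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded Lipschitz domain and $1\le r\le\infty$. Let $l_r(\lambda)$ be the smallest global Lipschitz constant, in the norm of $L^r(Q)$, of the solution map $g\mapsto v$ of (P$_\lambda$). Then*
$$\lim_{\lambda\downarrow0}\frac{\log l_r(\lambda)}{\log(1/\lambda)}=1+\frac{N+2}4\,\Big|1-\frac2r\Big| .$$

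In this section we use the reversed time $\tau=T-t$ as a coordinate in $Q$. Let $e^{\tau\Delta}$ be the Neumann heat semigroup. The map $S:v\mapsto y(T)$ is compact from $L^2(Q)$ to $L^2(\Omega)$, and
$$Sv=\int_0^Te^{\tau\Delta}v(\tau)\,d\tau,\qquad(S^*\xi)(\tau)=e^{\tau\Delta}\xi,\qquad H=\lambda+S^*S .$$
The following lemma produces an inactive set from a control $v$ and an adjoint solution $p$. The control has to steer the state almost to zero, and the product $vp$ has to be concentrated on two sets.

**LEMMA 7.2.** *Let $v\in L^\infty(Q)$, $\xi\in L^\infty(\Omega)$ and $p=S^*\xi$. Let $Q$ be the disjoint union of measurable sets $Q_0,Q_1,Q_2$. Suppose that*
$$\int_{Q_1}vp>\frac12,\qquad\|v\|_2^2+\frac{\|Sv\|_2^2}\lambda+\int_Q|vp|<4,\qquad\lambda\|\xi\|_2^2+\int_{Q_0}|vp|<\frac1{64}.\tag{7.1}$$
*Then*
$$l_r(\lambda)\,\|p\|_{L^s(Q_1)}\|p\|_{L^{s'}(Q_2)}\ge\frac1{32\lambda}.$$

*Proof:* Put $\theta=|v|/(|v|+|p|)$ where $v\ne0$, and $\theta=0$ elsewhere. Since Lebesgue measure has no atoms, there are sets $E_k\subset Q$ with $\chi_{E_k}\to\theta$ weakly$^*$ in $L^\infty(Q)$. The functions $\varphi_k=\chi_{E_k}\operatorname{sign}(v)(|v|+|p|)$ converge weakly to $v$ in $L^2(Q)$. Hence $S\varphi_k\to Sv$ strongly. Moreover,
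$$\|\varphi_k\|_2^2\to\int_Q(v^2+|vp|),\qquad\int_{E_k\cap Q_0}p^2\to\int_{Q_0}\theta p^2\le\int_{Q_0}|vp| .$$
Fix a large $k$, and write $E=E_k$, $\varphi=\varphi_k$ and $p_i=\chi_{E\cap Q_i}\,p$. By (7.1),
$$(\varphi,p_1)>\tfrac12,\qquad(H\varphi,\varphi)<4\lambda,\qquad\lambda\|\xi\|_2^2+\|p_0\|_2^2<\tfrac1{64}.$$

Let $z=H_E^{-1}p_1$ and $\mathcal E=(z,p_1)=\lambda\|z\|_2^2+\|Sz\|_2^2$. From $\frac12<(\varphi,Hz)\le(4\lambda\mathcal E)^{1/2}$ we obtain $\mathcal E\ge1/(16\lambda)$. Since $(z,p_0+p_1+p_2)=(Sz,\xi)$,
$$|\mathcal E+(z,p_2)|=|(Sz,\xi)-(z,p_0)|\le\mathcal E^{1/2}\big(\|\xi\|_2^2+\lambda^{-1}\|p_0\|_2^2\big)^{1/2}\le\frac{\mathcal E}2 .$$
Thus $|(H_E^{-1}p_1,p_2)|\ge1/(32\lambda)$, and Lemma 6.1 applies. □

*Proof of Theorem 7.1:* The upper estimate follows from Theorem 5.2. For the lower estimate we construct $v$ and $\xi$ on $n$ different scales.

Fix an integer $n\ge2$ and let $m\to\infty$ be a real parameter. In this proof $c$ may depend on $n$, but not on $m$. A quantity is called *negligible* if it is $O(m^{-k})$ for every $k$.

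We may assume $0\in\Omega$. Let $\Phi(\tau,x)=(4\pi\tau)^{-N/2}e^{-|x|^2/(4\tau)}$. Choose $\psi\in C_0^\infty(\Omega)$ with $0\le\psi\le1$ and $\psi=1$ on a ball $|x|\le2r_0$. If $\xi$ is bounded and supported in $|x|\le r_0$, then
$$\|e^{\tau\Delta}\xi-\psi\,(\Phi(\tau)*\xi)\|_\infty\le c\,e^{-1/(c\tau)}\|\xi\|_1 .\tag{7.2}$$
Indeed, the difference solves the Neumann problem with initial value zero and source $2\nabla\psi\cdot\nabla(\Phi*\xi)+(\Phi*\xi)\Delta\psi$. This source vanishes for $|x|<2r_0$, so it is bounded by an expression of the form on the right of (7.2). Duhamel's formula gives the claim.

a) *A chain of sources.* Put
$$\gamma=\frac{N-2}2+\frac1n,\qquad\varepsilon=m^{-2},\qquad\ell_j=m^{-j},\qquad\tau_j=\frac{\ell_j^2}{4\gamma\log m},\qquad x_j=(\ell_j,0,\dots,0).$$
For $1\le j\le n$ define the disjoint cylinders and the weights
$$Z_j=\{|x|<\varepsilon\ell_j\}\times(\tau_j,\tau_j+\varepsilon^2\ell_j^2),\qquad\nu_j=(-1)^{j+1}(4\pi\tau_j)^{N/2}\ell_{j+1}^{-\gamma}.$$
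For $2\le i\le n$ define
$$V_i=\{|x-x_i|<\varepsilon\ell_i\}\ \subset\ U_i=\{|x-x_i|<\ell_i/m\},\qquad\mu_i=(-1)^i\ell_i^\gamma .$$
These choices ensure that, uniformly for $x\in U_i$ and $(x',\tau)\in Z_j$,
$$\mu_i\nu_j\,\Phi(\tau,x-x')\longrightarrow\begin{cases}1&\text{if }i=j+1,\\-1&\text{if }i=j,\\0&\text{otherwise.}\end{cases}\tag{7.3}$$
To see this, note that the left-hand side equals
$$(-1)^{i+j+1}(1+o(1))\,m^{\gamma(j+1-i)}\,e^{-|x-x'|^2/(4\tau)}.$$
For $i>j$ we have $|x-x'|^2/(4\tau)=O(m^{-2}\log m)$. For $i\le j$ we have $|x-x'|^2/(4\tau)=(1+O(1/m))\,m^{2(j-i)}\gamma\log m$. Since $\gamma>0$, (7.3) follows.

Now set
$$\xi=\sum_{i=2}^n\mu_i\frac{\chi_{V_i}}{|V_i|},\qquad p=S^*\xi,\qquad v^0=\sum_{j=1}^n\nu_j\frac{\chi_{Z_j}}{|Z_j|}.$$
The error in (7.2) is negligible for $\tau\le m^{-2}$. Summing (7.3) over $i$, we find that, uniformly on $Z_j$,
$$\nu_jp\to1\ \ (j=1),\qquad\nu_jp\to0\ \ (1<j<n),\qquad\nu_jp\to-1\ \ (j=n).\tag{7.4}$$
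Also by (7.2), $Sv^0-y_0$ is negligible in $L^\infty(\Omega)$, where
$$y_0=\psi\sum_{j=1}^ny_j,\qquad y_j(x)=\frac{\nu_j}{|Z_j|}\int_{Z_j}\Phi(\tau,x-x')\,dx'd\tau .$$

b) *Removing the terminal state.* Let $h(x)=\varepsilon(|x|^2+\ell_n^2)^{1/2}$. Choose a smooth function $\vartheta$ with $\vartheta(0)=1$ and $\vartheta=0$ on $[1,\infty)$. Define
$$\tilde y(x,\tau)=-y_0(x)\,\vartheta(\tau/h(x)^2),\qquad v^1=-\partial_\tau\tilde y-\Delta\tilde y,\qquad v=v^0+v^1 .$$
For large $m$, the function $\tilde y$ vanishes near $\Gamma$ and for $\tau\ge m^{-2}$. It is therefore the state belonging to $v^1$. Thus $Sv^1=-y_0$, and $Sv$ is negligible. Since $|\nabla h|\le1$ and $|\Delta h|\le c/h$,
$$|v^1|\le c\,h^{-2}\,\Psi\,\chi_{\{\tau\le h^2\}},\qquad\text{where }\Psi=|y_0|+h|\nabla y_0|+h^2|\Delta y_0| .\tag{7.5}$$

The derivatives of $y_j$ of order $k\le2$ are bounded by $c\,\ell_{j+1}^{-\gamma}\tau_j^{-k/2}e^{-|x|^2/(c\tau_j)}$. Moreover $h\le|x|+\tau_j^{1/2}$. Hence
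$$\Psi\le c\sum_{j=1}^n\ell_{j+1}^{-\gamma}\,e^{-|x|^2/(c\ell_j^2)}.\tag{7.6}$$
In particular, $\|v^1\|_\infty$ is bounded by a power of $m$.

c) *The product $v^1p$ is small.* We first show that
$$\sup_{U_i}|\mu_i|\Psi\to0\qquad(2\le i\le n).\tag{7.7}$$
On $U_i$ we have $\psi=1$ and $\varepsilon\ell_i/2\le h\le3\varepsilon\ell_i$. Summing (7.3) over $j$ gives $\mu_iy_0\to0$ there, because the terms $j=i-1$ and $j=i$ cancel.

For the derivatives, let $x\in U_i$ and $(x',\tau)\in Z_j$. If $j\le i$, then $|x-x'|\le3\ell_j$. The spatial derivatives of $\Phi(\tau,x-x')$ of order $k=1,2$ are then at most $c(\log m/\ell_j)^k\,\Phi(\tau,x-x')$. By (7.3), their contribution to $|\mu_i|\Psi$ is $O(\varepsilon\log m)$. If $j>i$, then $|x-x'|^2/\tau\ge m^2/c$, and the contribution is negligible. This proves (7.7).

On the support of $v^1$, up to a negligible error,
$$|p(x,\tau)|\le\sum_{i=2}^n\frac{|\mu_i|}{|V_i|}\int_{V_i}\Phi(\tau,x-x')\,dx'.$$
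Fix $i$ and $x'\in V_i$. Since $\int\Phi(\tau,x)\,dx=1$, estimate (7.5) gives
$$|\mu_i|\int_0^T\!\!\int_{U_i}|v^1|\,\Phi(\tau,x-x')\,dx\,d\tau\le c\sup_{U_i}|\mu_i|\Psi\to0 .$$
For $x\notin U_i$ put $d=|x-x_i|\ge\ell_i/m$. Then $|x-x'|\ge d/2$ and $h(x)\le\varepsilon(d+2\ell_i)\le3d/m$. For $\tau\le h(x)^2$ it follows that
$$\Phi(\tau,x-x')\le2^{N/2}e^{-m^2/288}\,\Phi(2\tau,x-x').$$
The integral over these $x$ is therefore negligible. We conclude that $\int_Q|v^1p|\to0$.

Let $Q_1=Z_1$, $Q_2=Z_n$ and $Q_0=Q\setminus(Q_1\cup Q_2)$. Together with (7.4), we obtain
$$\int_{Q_1}vp\to1,\qquad\int_Q|vp|\to2,\qquad\int_{Q_0}|vp|\to0 .\tag{7.8}$$

d) *Norms and conclusion.* We have $\ell_j^{N-2}\ell_{j+1}^{-2\gamma}=m^{2\gamma+2j/n}\le m^{N+1}$. With (7.5) and (7.6), this gives
$$
\begin{aligned}
\|v^0\|_2^2&\le c\,\varepsilon^{-N-2}\sum_j\ell_j^{N-2}\ell_{j+1}^{-2\gamma}\le c\,m^{3N+5},\\
\|v^1\|_2^2&\le c\int_\Omega\frac{\Psi^2}{h^2}\,dx\le c\,\varepsilon^{-2}\log m\sum_j\ell_j^{N-2}\ell_{j+1}^{-2\gamma}\le c\,m^{N+5}\log m,\\
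\|\xi\|_2^2&\le c\,\varepsilon^{-N}\sum_i\ell_i^{2\gamma-N}\le c\,m^{2N+2n}.
\end{aligned}
$$
Given a small $\lambda$, define $m$ by $\lambda=m^{-(2n+6N+5)}$. Put $\hat v=m^{-2N-2}v$ and $\hat\xi=m^{2N+2}\xi$. This scaling does not change the integrals in (7.8), while
$$\|\hat v\|_2^2\to0,\qquad\lambda\|\hat\xi\|_2^2\to0,\qquad\lambda^{-1}\|S\hat v\|_2^2\to0 .$$
Hence $\hat v$ and $\hat\xi$ satisfy (7.1) for all small $\lambda$.

For $j=1$ and $j=n$, (7.4) shows that on $Z_j$
$$|p|\le2/|\nu_j|\le c\,(\log m)^{N/2}m^{-\gamma}\ell_j^{\gamma-N}\le c\,\ell_j^{-(N+2)/2}.$$
Since $|Z_j|\le c\,\ell_j^{N+2}$,
$$\|p\|_{L^s(Q_1)}\|p\|_{L^{s'}(Q_2)}\le c\,(\ell_n/\ell_1)^{(N+2)|1-2/r|/2}.$$
Lemma 7.2 now yields
$$l_r(\lambda)\ge c^{-1}\lambda^{-1}\,m^{(n-1)(N+2)|1-2/r|/2-4N-4}.$$
Therefore
$$\liminf_{\lambda\downarrow0}\frac{\log l_r(\lambda)}{\log(1/\lambda)}\ge1+\frac{(n-1)(N+2)|1-2/r|/2-4N-4}{2n+6N+5}.$$
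Letting $n\to\infty$ completes the proof. □

*Remark:* If the constraint $|v|\le1$ is dropped, the Lipschitz constant in $L^\infty$ is at most $c\lambda^{-1}(1+\log(1/\lambda))$ in every dimension. Indeed, in this case
$$v=-\lambda^{-1}\big(g-S^*(\lambda+SS^*)^{-1}Sg\big),\qquad SS^*=W(-\Delta),\qquad W(\mu)=\frac{1-e^{-2T\mu}}{2\mu}.$$
On the sector $|\arg\mu|\le\pi/4$ we have $|\arg W|\le3\pi/4$ and $|W|\ge c^{-1}(1+|\mu|)^{-1}$. The same holds on a small disc around $0$. Thus $|\lambda+W|\ge c^{-1}(\lambda+(1+|\mu|)^{-1})$ on the union of these sets. Let $\mathcal C$ be its boundary.

By the Gaussian upper bound, the Neumann semigroup is holomorphic of angle $\pi/2$ in $L^1$ (Ouhabaz [17]), and its generator has the same spectrum there as in $L^2$ (Arendt [1]). By duality, the resolvent of $-\Delta$ in $L^\infty$ is bounded by $c/(1+|\mu|)$ on $\mathcal C$. Cauchy's formula gives
$$\int_0^T\|(\lambda+SS^*)^{-1}e^{\tau\Delta}\|_{L^\infty\to L^\infty}\,d\tau\le c\int_{\mathcal C}\frac{|d\mu|}{(1+|\mu|)(1+\lambda|\mu|)}\le c\,(1+\log(1/\lambda)).$$
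Since $S^*$ does not increase the supremum norm, the claim follows.

## 8. Regularity estimates

It remains to prove Theorem 3.2. Let $y$ solve (3.1), and let $y^0$ be the solution for the same data with $d_y=b_y=0$. We use the following Gaussian estimate, see Daners [4] and Choi and Kim [3]. Under (A1), the evolution operator of $y_t-\operatorname{div}(A\nabla y)=0$, $\partial_\nu y=0$, from time $t'$ to time $t$ has a kernel bounded in absolute value by $\mathcal G(t-t',x-x')$. Here $0\le t'<t\le T$ and
$$\mathcal G(\tau,x)=c\,\tau^{-N/2}e^{-|x|^2/(c\tau)}.$$
The same is true for the time-reversed adjoint equation.

**LEMMA 8.1.** *Let $v,u,w$ be bounded, and put $a(t)=\min\{\|w\|_\infty,\,t^{-N/4}\|w\|_2\}$. For $0<t\le T$,*
$$
\begin{aligned}
\|y^0(t)\|_\infty\le c\,a(t)&+c\int_0^t\min\{\|v(t-\tau)\|_\infty,\ \tau^{-N/4}\|v(t-\tau)\|_2\}\,d\tau\\
&+c\int_0^t\min\{\tau^{-1/2}\|u(t-\tau)\|_\infty,\ \tau^{-(N+1)/4}\|u(t-\tau)\|_2\}\,d\tau,
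\end{aligned}\tag{8.1}
$$
$$\|y(t)\|_\infty\le\|y^0(t)\|_\infty+c\int_0^t(t-t')^{-1/2}\|y^0(t')\|_\infty\,dt'.\tag{8.2}$$

*Proof:* Let $q$ solve the homogeneous adjoint equation on $(0,t)$ with $d_y=b_y=0$ and $q(t)=\varphi\in L^2(\Omega)$. Then
$$(y^0(t),\varphi)=(w,q(0))+\int_0^t\!\!\int_\Omega vq+\int_0^t\!\!\int_\Gamma uq .$$
We have $|q(x',t')|\le\int_\Omega\mathcal G(t-t',x-x')|\varphi(x)|\,dx$. This inequality passes to the trace, since its right-hand side is smooth in $x'$. As $\varphi$ is arbitrary,
$$|y^0(x,t)|\le\int_{X\cap\{t'<t\}}\mathcal G(t-t',x-x')\,|z(x',t')|\qquad\text{for almost all }x.$$
The norms of $\mathcal G(\tau,x-\cdot)$ in $L^1(\Omega)$, $L^2(\Omega)$, $L^1(\Gamma)$ and $L^2(\Gamma)$ are at most $c$, $c\tau^{-N/4}$, $c\tau^{-1/2}$ and $c\tau^{-(N+1)/4}$, respectively. For the last two we use that a ball of radius $\ell$ meets $\Gamma$ in a set of surface measure at most $c\ell^{N-1}$. This proves (8.1).

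Let $\mathcal V\phi$ be the solution without zero order terms for the data $(-d_y\phi,-b_y\phi|_\Sigma,0)$. The supremum norm of a trace does not exceed that of the function. Hence (8.1) gives
$$\|\mathcal V\phi(t)\|_\infty\le c\int_0^t(t-t')^{-1/2}\|\phi(t')\|_\infty\,dt'.$$
The $j$-th iterate of this Abel kernel is at most $c^j(t-t')^{j/2-1}$ divided by the value of the Gamma function at $j/2$. The sum of the iterates is thus at most $c(t-t')^{-1/2}$. The series $\sum_{j\ge0}\mathcal V^jy^0$ converges uniformly and, by Theorem 3.1, in $W(0,T)$. Its sum is $y$, and (8.2) follows. □

*Proof of Theorem 3.2:* By (8.2),
$$\|\Lambda z\|_\infty\le\sup_t\|y(t)\|_\infty\le c\sup_t\|y^0(t)\|_\infty .\tag{8.3}$$
With (8.1), this shows that $\Lambda$ is bounded in $L^\infty(X)$. The same holds for $\Lambda^*$ by reversing time. Duality and interpolation give (i).

To obtain (3.2) and (3.3), use the first entry of each minimum in (8.1) for $\tau\le\rho^2$. For $\tau>\rho^2$ use the second entry and the Cauchy-Schwarz inequality. If $\rho^2<T$, then
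$$\Big(\int_{\rho^2}^T\tau^{-N/2}d\tau\Big)^{1/2}\le c\,\omega(\rho),\qquad\Big(\int_{\rho^2}^T\tau^{-(N+1)/2}d\tau\Big)^{1/2}\le c\,\rho^{(1-N)/2}.$$
Otherwise these integrals do not occur. Together with (8.3), this proves both estimates for $\Lambda$, and likewise for $\Lambda^*$.

For (3.4), let $v=0$ and $u=0$. Splitting the integral at $\rho^2$ gives
$$a_*:=\int_0^Tt^{-1/2}a(t)\,dt\le c\,(\rho\|w\|_\infty+\omega(\rho)\|w\|_2).$$
Since $a$ is nonincreasing, $a(T)\le c\,a_*$. Distinguishing the cases $t'\le|t-t'|$ and $t'>|t-t'|$, we also get
$$\int_0^T|t-t'|^{-1/2}a(t')\,dt'\le3a_*\qquad(0\le t\le T).\tag{8.4}$$
Lemma 8.1 and (8.4) yield $\|y(t)\|_\infty\le c\,(a(t)+a_*)$. Finally, we apply (8.1) and (8.3) to the adjoint equation with the data $R\Lambda(0,0,w)$. Using (8.4) once more,
$$\|\Lambda^*R\Lambda(0,0,w)\|_\infty\le c\,\|y(T)\|_\infty+c\sup_t\int_t^T(t'-t)^{-1/2}\|y(t')\|_\infty\,dt'\le c\,a_* .$$
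This is (3.4). □
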